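\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\thalf}{\tfrac12}
\newcommand{\dtrue}{d^{\rm true}}
\newcommand{\tautrial}{\tau^{\rm trial}}
\newcommand{\xitrial}{\xi^{\rm trial}}

\begin{document}

\title{A Short Convergence Proof for Stochastic Sequential Quadratic Optimization with Inequality and Equality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the main convergence theorem for the stochastic sequential quadratic optimization method of Curtis, Robinson, and Zhou. The theorem is obtained by summing one deterministic inequality, which holds in every iteration for an arbitrary gradient estimate. No filtration is needed, and the bias of the search direction is never estimated. The argument also uses fewer hypotheses than the original: the gradient estimates may be biased, and the merit parameter only has to stay away from zero. For a constant step size parameter, the limiting bound is quadratic rather than linear in that parameter.
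\end{abstract}

\section{Introduction}\label{sec.introduction}

We revisit the sequential quadratic optimization (SQP) method of Curtis, Robinson, and Zhou~\cite{CRZ}, which minimizes an expectation under deterministic nonlinear constraints using only estimates of the objective gradient. Their main theorem \cite[Section~4.3]{CRZ} concerns a stationarity measure defined through the \emph{true} search direction, meaning the one that the exact gradient would produce. It is conditioned on the merit parameter settling at a small enough positive value. It states that the expected average of the measure is asymptotically small when the step size parameter is a small constant, and tends to zero when that parameter and the noise diminish suitably.

The proof in \cite{CRZ} follows the pattern set for equality constraints in \cite{BCRZ}, which is also found in recent work such as~\cite{OT}. The change in a merit function is expanded around the true direction, and the conditional expectation of each error term is bounded. This takes some effort, since inequality constraints bias the computed direction and the step size is correlated with it. One must also assume that the merit parameter suits the true direction, which the algorithm never sees.

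Several later methods treat inequality constraints with inexact gradients. They include an objective-function-free method~\cite{GT}, a trust-region interior-point method~\cite{FKNDL}, a proximal-gradient method~\cite{CQR}, and a noise-tolerant SQP method~\cite{OB}. Their analyses concern different algorithms, and we know of no other proof of the theorem in~\cite{CRZ}.

\subsection{Contributions}\label{sec.contributions}

We prove the theorem by measuring descent along the \emph{computed} direction, for which the algorithm itself enforces a sufficient model reduction. Young's inequality absorbs the gradient error into this reduction, and the true direction enters only at the end, through the triangle inequality.

The original proof rests on fourteen lemmas \cite[Lemmas~1 and 6--18]{CRZ}. Ours rests on two, neither of which involves probability. The first reproves, in condensed form, the facts from \cite{CRZ} that make the algorithm well defined. The second is the descent inequality. The following parts of the original argument are no longer needed:
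\begin{itemize}
\item the estimate of the bias of the model reduction \cite[Lemma~15]{CRZ};
\item the lower bound on the true model reduction \cite[Lemma~16]{CRZ};
\item the case analysis for the correlation between step size and direction \cite[Lemma~17]{CRZ}; and
\item the trace filtration, the eventual constancy of the adaptive parameters, and the additional upper bound on the step size parameter in \cite[Lemma~18]{CRZ}.
\end{itemize}

The ingredients are known. The closest argument is that of Ghadimi, Lan, and Zhang \cite[Theorem~2 and Corollary~3]{GLZ} for stochastic projected gradients over a fixed convex set. They too bound the computed step first and then pass to the true step by Lipschitz continuity of the projection, a property also used in \cite[Lemma~14]{CRZ}. They treat the error term through unbiasedness; using Young's inequality instead is standard for inexact proximal-gradient methods (see, e.g., \cite{ZX}). Shifting and scaling a merit function so that parameter updates cannot increase it is a familiar SQP device (see, e.g., \cite{COR,OB}). An event on which the merit parameter is bounded away from zero is used, for a different method and noise model, in~\cite{BXZ}. Our contribution is to show that these tools suffice for the unmodified algorithm of~\cite{CRZ}.

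\subsection{Notation}

We write $\N := \{1,2,\dots\}$, use $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and set $\|d\|_H^2 := d^THd$ for $H \succ 0$. At an iterate $x_k$ we abbreviate $c_k := c(x_k)$ and $J_k := \nabla c(x_k)^T$. A random variable and its realization share one symbol. Relations between random variables on an event are understood to hold almost surely on that event.

\subsection{Organization}

Section~\ref{sec.setting} gives the problem and the standing assumptions, and Section~\ref{sec.algorithm} recalls the method. The proof occupies Sections~\ref{sec.general} and~\ref{sec.guarantees}. Section~\ref{sec.further} collects some by-products, and Section~\ref{sec.conclusion} concludes.

\section{Setting}\label{sec.setting}

For continuously differentiable $f : \R^n \to \R$ and $c : \R^n \to \R^m$, the problem is
\begin{equation}\label{prob.opt}
  \min_{x\in\R^n}\ f(x) = \E_\omega[F(x,\omega)] \quad \text{s.t.} \quad c(x) = 0,\ \ x \geq 0.
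\end{equation}
Nonlinear inequalities are put in this form with slack variables. In iteration $k$ the method receives an estimate $g_k$ of $\nabla f(x_k)$, whose error we denote by
\[
  e_k := g_k - \nabla f(x_k).
\]
We need only the following parts of \cite[Assumptions~1 and~3]{CRZ}.

\begin{assumption}\label{ass.prob}
The iterates of the runs under consideration lie in an open convex set $\Xcal$. On $\Xcal$, the function $f$ is bounded below by $f_{\inf} \in \R$, the gradient $\nabla f$ is Lipschitz with constant $L > 0$, and the Jacobian $\nabla c^T$ has full row rank and is Lipschitz with constant $\Gamma > 0$.
\end{assumption}

\begin{assumption}\label{ass.H}
For some $\zeta > 0$, the symmetric matrices $\{H_k\}$ supplied to the method satisfy $H_k \succeq \zeta I$.
\end{assumption}

\section{Algorithm}\label{sec.algorithm}

This section restates \cite[Algorithm~1]{CRZ}. Given $x_k \geq 0$, let $v_k := u_k + J_k^Tw_k$, where $(u_k,w_k)$ is the unique solution of the strongly convex problem
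\begin{equation}\label{prob.v}
  \min_{u,w}\ \thalf\|c_k + J_kJ_k^Tw\|^2 + \thalf\mu_k\|u\|^2 \quad \text{s.t.} \quad J_ku = 0,\ \ x_k + u + J_k^Tw \geq 0.
\end{equation}
The search direction $d_k$ is the unique solution of
\begin{equation}\label{prob.d}
  q_k := \min_{d}\ g_k^Td + \thalf\|d\|_{H_k}^2 \quad \text{s.t.} \quad J_kd = J_kv_k,\ \ x_k + d \geq 0,
\end{equation}
for which $v_k$ is feasible. The true direction $\dtrue_k$ solves the same problem with $\nabla f(x_k)$ in place of $g_k$. Since $J_kd_k = J_k\dtrue_k = J_kv_k$, all three vectors reduce the linearized constraint violation by the same amount. This amount and the reduction in the model of the merit function $\tau_k f + \|c\|$ are
\[
  r_k := \|c_k\| - \|c_k + J_kv_k\| \quad \text{and} \quad \Delta_k := r_k - \tau_kg_k^Td_k.
\]

The merit parameter $\tau_k$ and the ratio parameter $\xi_k$ follow a common rule. For $p > 0$, $t \in (0,\infty]$, and $\epsilon \in (0,1)$, let $U_\epsilon(p,t) := p$ if $p \leq t$, and $U_\epsilon(p,t) := \min\{(1-\epsilon)p,t\}$ otherwise. In both cases,
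\begin{equation}\label{eq.U}
  \min\{p,(1-\epsilon)t\} \leq U_\epsilon(p,t) \leq \min\{p,t\}.
\end{equation}
The updates are
\begin{align}
  \tau_k &:= U_{\epsilon_\tau}(\tau_{k-1},\tautrial_k), & \tautrial_k &:= \begin{cases} (1-\sigma)r_k/q_k & \text{if } q_k > 0, \\ \infty & \text{otherwise,} \end{cases} \label{eq.tau} \\
  \xi_k &:= U_{\epsilon_\xi}(\xi_{k-1},\xitrial_k), & \xitrial_k &:= \begin{cases} \Delta_k/(\tau_k\|d_k\|^2) & \text{if } d_k \neq 0, \\ \infty & \text{otherwise.} \end{cases} \label{eq.xi}
\end{align}

The step size is governed by a parameter $\beta_k \in (0,1]$, which is required to satisfy
\begin{equation}\label{eq.alphamin}
  \alpha_k^{\min} := a(\xi_k,\tau_k)\beta_k \leq 1, \quad \text{where} \quad a(\xi,\tau) := \frac{2(1-\eta)\xi\tau}{\tau L + \Gamma},
\end{equation}
and by the convex function
\begin{equation}\label{eq.varphi}
  \varphi_k(\alpha) := -(1-\eta)\alpha\beta_k\Delta_k + \|c_k + \alpha J_kd_k\| - \|c_k\| + \alpha r_k + \thalf(\tau_kL + \Gamma)\alpha^2\|d_k\|^2.
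\end{equation}
When $d_k \neq 0$, the method may take any
\begin{equation}\label{eq.alpha}
  \alpha_k \in \bigl[\alpha_k^{\min},\ \min\{1,\alpha_k^\varphi,\alpha_k^{\min} + \theta\beta_k\}\bigr], \quad \text{where} \quad \alpha_k^\varphi := \max\{\alpha \geq 0 : \varphi_k(\alpha) \leq 0\}.
\end{equation}
When $d_k = 0$ the step size has no effect on the run. It is recorded as $1$ in \cite{CRZ}, and we record it as $\alpha_k^{\min}$.

\begin{algorithm}[ht]
\caption{Stochastic SQP \cite{CRZ}}\label{alg.sqp}
\begin{algorithmic}[1]
\Require $x_1 \geq 0$; $\tau_0,\xi_0,\theta > 0$; $\sigma,\eta,\epsilon_\tau,\epsilon_\xi \in (0,1)$; $\{\mu_k\} \subset (0,\infty)$; $\{H_k\}$; $\{\beta_k\}$; $L$; $\Gamma$
\For{$k \in \N$}
  \State obtain $v_k$ from \eqref{prob.v}; \textbf{stop} if $v_k = 0$ and $c_k \neq 0$
  \State draw $g_k$ and obtain $d_k$ from \eqref{prob.d}
  \State update $\tau_k$ and $\xi_k$ by \eqref{eq.tau} and \eqref{eq.xi}
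  \State take $\alpha_k$ as in \eqref{eq.alpha} if $d_k \neq 0$, and $\alpha_k \gets \alpha_k^{\min}$ otherwise
  \State $x_{k+1} \gets x_k + \alpha_kd_k$
\EndFor
\end{algorithmic}
\end{algorithm}

Two ways of choosing $\{\beta_k\}$ appear in \cite{CRZ}. It is either \emph{prescribed}, i.e., not random, or \emph{restarted}. In the second case, let $\hat k \leq k$ be the latest iteration in which the merit or ratio parameter decreased ($\hat k = 1$ if there is none). With $\hat a := a(\xi_{\hat k},\tau_{\hat k})$ and a fixed $\psi \in (0,1]$, the constant and diminishing variants are
\begin{equation}\label{eq.restart}
  \beta_k = \frac{\psi\hat a}{2(1-\eta)(\hat a + \theta)} \quad \text{and} \quad \beta_k = \frac{1}{k - \hat k + 1}\cdot\frac{\psi\hat a}{2(1-\eta)(\hat a + \theta)}.
\end{equation}

\section{Analysis}\label{sec.analysis}

The quantity to be bounded is the stationarity measure of \cite{CRZ},
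\begin{equation}\label{eq.chi}
  \chi_k := \thalf\tau_k\zeta\|\dtrue_k\|^2 + \sigma(\|c_k\| - \|c_k + J_k\dtrue_k\|) = \thalf\tau_k\zeta\|\dtrue_k\|^2 + \sigma r_k.
\end{equation}
We first bound it in a single iteration of an arbitrary run. We then sum, and take expectations last.

\subsection{General Algorithm Behavior}\label{sec.general}

In this subsection the vectors $g_k$ are arbitrary. Our first lemma records what the update rules enforce.

\begin{lemma}\label{lem.basic}
Let Assumptions~\ref{ass.prob} and~\ref{ass.H} hold, and set $\xi_{\min} := \min\{\xi_0,\thalf(1-\epsilon_\xi)\zeta\}$. Every iteration $k$ in which the algorithm does not stop is well defined and has
\begin{enumerate}
\item[(a)] $r_k \geq 0$, $\ 0 < \tau_k \leq \tau_{k-1}$, and
\begin{equation}\label{eq.reduction}
  \Delta_k \geq \thalf\tau_k\|d_k\|_{H_k}^2 + \sigma r_k \geq \thalf\tau_k\zeta\|d_k\|^2 + \sigma r_k;
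\end{equation}
\item[(b)] $\xi_{\min} \leq \xi_k \leq \xi_0$, $\ \varphi_k(\alpha_k) \leq 0$, and $x_{k+1} \geq 0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction, assume $x_k \geq 0$, $\tau_{k-1} > 0$, and $\xi_{k-1} \in [\xi_{\min},\xi_0]$.

(a) The point $(0,0)$ is feasible for \eqref{prob.v}, so $r_k \geq 0$. If $r_k = 0$, then $(0,0)$ is optimal, so $v_k = 0$, the point $d = 0$ is feasible for \eqref{prob.d}, and $q_k \leq 0$. Thus $\tautrial_k > 0$ in all cases, and \eqref{eq.U} gives $0 < \tau_k \leq \min\{\tau_{k-1},\tautrial_k\}$. Hence $\tau_kq_k \leq (1-\sigma)r_k$, which rearranges to \eqref{eq.reduction}.

(b) By \eqref{eq.reduction} we have $\xitrial_k \geq \thalf\zeta$, so \eqref{eq.U} gives $\xi_k \in [\xi_{\min},\xi_0]$. If $d_k = 0$, then $\varphi_k \equiv 0$ and $x_{k+1} = x_k$. Otherwise, convexity gives $\|c_k + \alpha J_kd_k\| \leq \|c_k\| - \alpha r_k$ for $\alpha \in [0,1]$, and with $\xi_k \leq \xitrial_k$ we get
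\[
  \varphi_k(\alpha_k^{\min}) \leq (1-\eta)\alpha_k^{\min}\beta_k(\xi_k\tau_k\|d_k\|^2 - \Delta_k) \leq 0.
\]
The interval in \eqref{eq.alpha} is therefore nonempty. On it $\varphi_k \leq 0$, because $\varphi_k$ is convex and $\varphi_k(0) = 0$. Finally, $x_{k+1}$ is a convex combination of $x_k \geq 0$ and $x_k + d_k \geq 0$.
\end{proof}

The second lemma is the core of the proof. It is stated for the shifted merit function
\[
  \Phi_k := \tau_{k-1}(f(x_k) - f_{\inf}) + \|c_k\| \geq 0.
\]

\begin{lemma}\label{lem.key}
Let Assumptions~\ref{ass.prob} and~\ref{ass.H} hold. In every iteration $k$ in which the algorithm does not stop,
\begin{equation}\label{eq.key}
  \alpha_k\chi_k \leq \frac{4}{\eta}(\Phi_k - \Phi_{k+1}) + \frac{5\alpha_k\tau_k}{\eta^2\zeta}\|e_k\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Use, in order, $\tau_k \leq \tau_{k-1}$, the Lipschitz bounds, the definition \eqref{eq.varphi} with $\nabla f(x_k) = g_k - e_k$, and the inequalities $\varphi_k(\alpha_k) \leq 0$, $\beta_k \leq 1$, and $\Delta_k \geq 0$. This gives
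\begin{align*}
  \Phi_{k+1} - \Phi_k
  &\leq \tau_k(f(x_{k+1}) - f(x_k)) + \|c_{k+1}\| - \|c_k\| \\
  &\leq \alpha_k\tau_k\nabla f(x_k)^Td_k + \|c_k + \alpha_kJ_kd_k\| - \|c_k\| + \thalf(\tau_kL + \Gamma)\alpha_k^2\|d_k\|^2 \\
  &= \varphi_k(\alpha_k) - \alpha_k(1 - (1-\eta)\beta_k)\Delta_k - \alpha_k\tau_ke_k^Td_k \\
  &\leq -\alpha_k\eta\Delta_k - \alpha_k\tau_ke_k^Td_k.
\end{align*}
Young's inequality gives $-e_k^Td_k \leq \tfrac14\eta\zeta\|d_k\|^2 + \|e_k\|^2/(\eta\zeta)$, and $\tfrac14\tau_k\zeta\|d_k\|^2 \leq \thalf\Delta_k$ by \eqref{eq.reduction}. Hence
\begin{equation}\label{eq.descent}
  \thalf\eta\alpha_k\Delta_k \leq \Phi_k - \Phi_{k+1} + \frac{\alpha_k\tau_k}{\eta\zeta}\|e_k\|^2.
\end{equation}

It remains to compare $\chi_k$ with $\Delta_k$. The vectors $d_k$ and $\dtrue_k$ are minimizers over the same convex set, so
\begin{equation}\label{eq.vi}
  (g_k + H_kd_k)^T(\dtrue_k - d_k) \geq 0 \quad \text{and} \quad (\nabla f(x_k) + H_k\dtrue_k)^T(d_k - \dtrue_k) \geq 0.
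\end{equation}
Their sum is $\|\dtrue_k - d_k\|_{H_k}^2 \leq e_k^T(\dtrue_k - d_k)$, whence $\|\dtrue_k - d_k\| \leq \|e_k\|/\zeta$. Thus $\thalf\|\dtrue_k\|^2 \leq \|d_k\|^2 + \|e_k\|^2/\zeta^2$, and \eqref{eq.reduction} yields
\begin{equation}\label{eq.compare}
  \chi_k \leq 2\Delta_k + \frac{\tau_k}{\zeta}\|e_k\|^2.
\end{equation}
Multiply by $\alpha_k$, insert \eqref{eq.descent}, and use $4/\eta^2 + 1 \leq 5/\eta^2$.
\end{proof}

\subsection{Convergence Guarantees}\label{sec.guarantees}

Now let the gradient estimates be random, with the step sizes selected measurably. We make one probabilistic assumption.

\begin{assumption}\label{ass.event}
There are an event $\Ecal$ of positive probability and nonrandom numbers $\tau_{\min} > 0$ and $\rho_k > 0$ with the following properties. On $\Ecal$, the algorithm never stops, Assumption~\ref{ass.prob} holds, and $\tau_k \geq \tau_{\min}$ for all $k \in \N$. Moreover, $\E[\|e_k\|^2 \mid \Ecal] \leq \rho_k$ for all $k \in \N$.
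\end{assumption}

This follows from \cite[Assumptions~2 and~4]{CRZ}. On the event used there, the run is infinite and $\tau_k$ equals some $\tau' \geq \tau_{\min}$ for all $k \geq k_{\min}$. By monotonicity, $\tau_k \geq \tau_{\min}$ for all $k$. The bound on $\|e_k\|^2$ is assumed there conditionally on both $\Ecal$ and the past, and averaging over the past gives ours.

The constants in the theorem are the nonrandom numbers
\[
  \underline a := a(\xi_{\min},\tau_{\min}), \qquad \overline a := a(\xi_0,\tau_0) + \theta, \qquad C_0 := \frac{4\Phi_1}{\eta\underline a}, \qquad C_1 := \frac{5\overline a\tau_0}{\eta^2\zeta\underline a}.
\]

\begin{theorem}\label{th.main}
Let Assumptions~\ref{ass.H} and~\ref{ass.event} hold. Suppose that, for some $k_{\min} \in \N$ and $\iota > 0$, one has $\rho_k \leq \iota\beta_k^2$ on $\Ecal$ for all $k \geq k_{\min}$. Write $\Ical_k := \{k_{\min},\dots,k_{\min} + k - 1\}$ and $B_k := \sum_{j\in\Ical_k}\beta_j$.
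\begin{enumerate}
\item[(a)] If on $\Ecal$ one has $\beta_k = \beta$ for all $k \geq k_{\min}$, where $\beta$ may be random, then
\[
  \limsup_{k\to\infty}\ \E\Biggl[\frac1k\sum_{j\in\Ical_k}\chi_j \Biggm| \Ecal\Biggr] \leq C := C_1\sup_{k\geq k_{\min}}\rho_k,
\]
and $0 < C \leq C_1\iota\beta^2$ on $\Ecal$.
\item[(b)] If on $\Ecal$ one has $\sum_k\beta_k = \infty$ and $\sum_k\beta_k^2 < \infty$, then
\[
  \lim_{k\to\infty}\ \E\Biggl[\frac{1}{B_k}\sum_{j\in\Ical_k}\beta_j\chi_j \Biggm| \Ecal\Biggr] = 0.
\]
Furthermore, whether $\{\beta_k\}$ is prescribed or restarted,
\[
  \liminf_{k\to\infty}\ \E\bigl[\|\dtrue_k\|^2 + \|c_k\| - \|c_k + J_k\dtrue_k\| \bigm| \Ecal\bigr] = 0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The function $a$ increases in each argument, so $\underline a\beta_j \leq \alpha_j \leq \overline a\beta_j$ on $\Ecal$ for all $j$. Sum \eqref{eq.key} over the first $k_{\min} + k - 1$ iterations. Since $\chi_j \geq 0$, $\Phi_j \geq 0$, and $\tau_j \leq \tau_0$, we obtain on $\Ecal$ that
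\begin{equation}\label{eq.sum}
  \sum_{j\in\Ical_k}\beta_j\chi_j \leq C_0 + C_1\sum_{j=1}^{k_{\min}+k-1}\beta_j\|e_j\|^2.
\end{equation}

(a) Let $\rho := \sup_{k\geq k_{\min}}\rho_k$. Then $0 < \rho \leq \iota\beta^2$, which gives the bounds on $C$ and also $1/\beta \leq \sqrt{\iota/\rho}$. Dividing \eqref{eq.sum} by $k\beta$ and taking expectations,
\[
  \E\Biggl[\frac1k\sum_{j\in\Ical_k}\chi_j \Biggm| \Ecal\Biggr] \leq \frac{\sqrt{\iota/\rho}}{k}\Biggl(C_0 + C_1\sum_{j<k_{\min}}\rho_j\Biggr) + C_1\rho.
\]
Now let $k \to \infty$.

(b) Here $\sum_j\rho_j < \infty$, so $Z := C_0 + C_1\sum_{j=1}^\infty\|e_j\|^2$ has $\E[Z \mid \Ecal] < \infty$. By \eqref{eq.sum}, the weighted average lies in $[0,Z/B_k]$. Since $B_k \to \infty$ and $B_k \geq \beta_{k_{\min}} \geq \sqrt{\rho_{k_{\min}}/\iota}$, the first claim follows by dominated convergence.

For the second claim, there are nonrandom $b_j > 0$ with $\sum_jb_j = \infty$ and $b_j \leq \beta_j$ on $\Ecal$. Take $b_j = \beta_j$ in the prescribed case. In the restarted case take a constant multiple of $1/j$, which is possible because $\hat a \geq \underline a$ in \eqref{eq.restart}. Then \eqref{eq.sum} gives $\sum_{j\geq k_{\min}}b_j\E[\chi_j \mid \Ecal] \leq \E[Z \mid \Ecal] < \infty$, so $\liminf_j\E[\chi_j \mid \Ecal] = 0$. The claim follows since $\chi_j \geq \min\{\thalf\tau_{\min}\zeta,\sigma\}(\|\dtrue_j\|^2 + r_j)$.
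\end{proof}

Theorem~\ref{th.main} contains the main theorem of \cite{CRZ}. The hypotheses there imply ours, and on the event used there $\tau_j = \tau'$ for $j \geq k_{\min}$, so $\chi_j$ is exactly the summand in that theorem.

Part~(a) is printed in \cite{CRZ} with ``$= C$'' for an unspecified $C > 0$. Its proof and the discussion after it show that an upper bound proportional to $\beta$ is meant. (The limit superior can be zero, for instance with exact gradients and a stationary starting point.) Our bound $C \leq C_1\iota\beta^2 \leq C_1\iota\beta$ gives this and improves the order in $\beta$. We do not claim that it is numerically below the constant of \cite[Lemma~18(a)]{CRZ} for every choice of parameters.

\subsection{Further Consequences}\label{sec.further}

The remarks below are not needed for Theorem~\ref{th.main}.

\begin{remark}[Other modes of convergence]
In part~(b), $\sum_{j\geq k_{\min}}\beta_j\chi_j \leq Z < \infty$ on $\Ecal$. Hence the weighted averages tend to zero, and $\liminf_k\chi_k = 0$, almost surely on $\Ecal$. Also, for prescribed $\{\beta_k\}$, taking expectations in \eqref{eq.sum} gives both conclusions of part~(b) as soon as $\sum_k\beta_k = \infty$ and $\rho_k \to 0$. No relation between the two sequences is then required.
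\end{remark}

\begin{remark}[Conditioning]
The event $\Ecal$ depends on the whole run, so conditioning on it can destroy unbiasedness. A second-moment bound survives up to a constant. If $\E[\|e_k\|^2] \leq \rho_k$ unconditionally, with $e_k := 0$ once the algorithm has stopped, then $\E[\|e_k\|^2 \mid \Ecal] \leq \rho_k/\mathbb{P}[\Ecal]$. Sufficient conditions for a positive lower bound on $\{\tau_k\}$ are given in \cite[Section~4.4]{CRZ}.
\end{remark}

\begin{remark}[True model reduction]
The argument also controls $\Delta_k^{\rm true} := r_k - \tau_k\nabla f(x_k)^T\dtrue_k$, the quantity in \cite[Lemma~18]{CRZ}. Let $s := \|e_k\|/\sqrt\zeta$. From \eqref{eq.vi} we have $\|\dtrue_k - d_k\|_{H_k} \leq s$ and $g_k^T(d_k - \dtrue_k) \leq s\|d_k\|_{H_k}$. Therefore
\[
  (\Delta_k^{\rm true} - \Delta_k)/\tau_k = g_k^T(d_k - \dtrue_k) + e_k^T\dtrue_k \leq 2s\|d_k\|_{H_k} + s^2 \leq \thalf\|d_k\|_{H_k}^2 + 3s^2.
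\]
By \eqref{eq.reduction}, $\Delta_k^{\rm true} \leq 2\Delta_k + 3\tau_k\|e_k\|^2/\zeta$. Using this in place of \eqref{eq.compare} proves the statements about averages in Theorem~\ref{th.main} for $\max\{\Delta_k^{\rm true},0\}$, with $7$ replacing $5$ in $C_1$.
\end{remark}

\begin{remark}[Sharpness]
The linear dependence of $C$ on the noise level cannot be improved. Take $f(x) = \thalf[x]_1^2$ and $c(x) = [x]_2 - 1$ on $\R^2$, where $[x]_i$ is the $i$th coordinate. Let $x_1 = (0,1)$, $H_k = I$, $\zeta = \xi_0 = 1$, $\beta_k = \beta$, and $\alpha_k = \alpha_k^{\min}$, and let $e_k = (\pm\sqrt\rho,0)$ with independent fair signs. With $t_k := [x_k]_1$, one has
\[
  v_k = 0, \qquad \dtrue_k = (-t_k,0), \qquad d_k = (\max\{-[e_k]_1,0\} - t_k,\,0).
\]
Since $0$ is feasible for \eqref{prob.d}, optimality gives $g_k^Td_k \leq -\|d_k\|^2$. Thus $\tau_k$ and $\xi_k$ never change, and $\alpha_k$ is a constant $\alpha \in (0,1]$. Then $\E[t_{k+1}] = (1-\alpha)\E[t_k] + \thalf\alpha\sqrt\rho$, so $\E[t_k] \to \thalf\sqrt\rho$. By Jensen's inequality, $\liminf_k\E[\chi_k] \geq \tau_0\rho/8$ for every admissible $\beta$. Taking $\rho = \iota\beta^2$ shows that the order $\beta^2$ in part~(a) is attained.
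\end{remark}

\section{Conclusion}\label{sec.conclusion}

The main convergence theorem of \cite{CRZ} follows by summing the single inequality \eqref{eq.key}. That inequality uses only the sufficient reduction that the algorithm enforces for its own direction and the Lipschitz dependence of that direction on the gradient estimate. The only information needed about the noise is its second moment, and the only assumption on the merit parameter is a positive lower bound. As with the original theorem, runs in which the merit parameter tends to zero are not covered.

\end{document}
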